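\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\btau}{\bm{\tau}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pref}{\sqsubseteq}
\newcommand{\alg}{\mathrm{alg}}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}

\title{A Short Proof of the Randomness Characterizations for\\ Continuous-Time Markov Chains with Computable Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Lutz, Lutz, and Migunov call a trajectory of a continuous-time Markov chain \emph{random} if no lower semicomputable martingale succeeds on it. For chains whose trajectory measure is computable, they characterize this notion by algorithmic null sets and by Kolmogorov complexity. We prove both characterizations, under the same hypothesis, in about a page.

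The proof is one cycle of three direct constructions. Its central object is the martingale whose capital is the \emph{expected number of compressible approximations} of the trajectory. This martingale accommodates halting trajectories, cylinders of probability $0$, and sojourn times specified to unequal precisions.

We also show that entrywise computability of the rate matrix and initial distribution does not suffice for the null-set characterization, and we rederive the non-Zeno property of random reaction network trajectories with bounded molecular counts.
\end{abstract}

\section{Introduction}

A stochastic chemical reaction network computes by jumping from one vector of molecular counts to another at random times \cite{SCWB08}. Each run of the network is thus a trajectory of a continuous-time Markov chain (CTMC). Probability theory describes almost all such runs. In order to speak of a single run, Huang, Lutz, Lutz, and Migunov \cite{HLLM} defined a trajectory to be \emph{random} if no lower semicomputable betting strategy wins unbounded capital on it.

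Their main theorem is that, when the measure of the chain is computable, this definition agrees with two others. A trajectory is random exactly when it lies in no set of algorithmic probability $0$, and exactly when none of its finite approximations can be compressed more than a fixed number of bits below its self-information \cite[Theorems 11 and 17]{HLLM}. Their proof establishes a Kraft inequality and an analog of Ville's theorem, and then effectivizes the latter. It next sorts approximations by their \emph{profiles}, the lists of precisions of their sojourn times, and proves two complexity estimates for each profile. The coding theorem (the minimality of prefix complexity among information content measures) is used repeatedly.

For binary sequences, the corresponding results go back to Martin-L\"of, Schnorr, Levin, Chaitin, and G\'acs \cite{ML66,Sch71,Lev73,Cha75,Gac80}; see \cite{DH10,Nie09,She15} for expositions. The most economical treatment of general computable measures that we know is that of Bienvenu, G\'acs, Hoyrup, Rojas, and Shen \cite[section 2]{BGHRS}. It constructs a universal integral test and uses the coding theorem to express this test through the ratios $2^{-K(v)}/\mu(v)$. Further work is needed to obtain the CTMC theorem from it. The approximations of a trajectory are not linearly ordered, as the prefixes of a sequence are. Moreover, the ratios are infinite on cylinders of probability $0$, which every CTMC has, whereas the martingales of \cite{HLLM} must be total and finite. (Rute \cite[section 2]{Rut12} discusses the trouble that such cylinders cause for computable martingales.)

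In this paper we drop both the ratios and the profiles, and simply count. Call an approximation compressible if its complexity is less than its self-information. The conditional expectation of the number of compressible approximations is a martingale. It is finite even on null cylinders, and it does not matter how the approximations overlap. Two more constructions close the cycle: a stopping rule turns a martingale into a cover, and a row of intervals turns a cover into a code. We need no universal test, no profile estimates, and no procedure for making an enumerated cover disjoint. The row of intervals replaces the coding theorem, so we use only the most basic properties of prefix complexity.

The individual devices are classical. Sums of conditional probabilities and the maximal inequality are due to Ville \cite{Vil39}. Compressible strings serve as a Solovay test in the proof of Chaitin's theorem that $K(x\upharpoonright n)-n\to\infty$ for random $x$ \cite{Cha87,Nie09}. Our martingale is an unweighted relative of the one used in \cite{DH10} to prove the ample excess lemma of Miller and Yu \cite{MY08}. Trading running time for depth in a tree is folklore, and appears after Proposition 2.6 of \cite{BGHRS}. The interval code is that of Shannon, Fano, and Elias and of Gilbert and Moore \cite{GM59}. Our contribution is to choose and order these devices so that CTMCs require no further machinery.

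In section~\ref{sec:defs} we recall the definitions, and in section~\ref{sec:main} we prove the main theorem. The remaining two sections play no part in that proof. In section~\ref{sec:hyp} we examine the computability hypothesis, and in section~\ref{sec:zeno} we treat the application to reaction networks. We do not revisit the analog of van Lambalgen's theorem in \cite{HLLM}.

\section{Measure, martingales, and complexity for trajectories}\label{sec:defs}

\subsection{Chains and trajectories}

A \emph{CTMC} $C=(Q,\lambda,\sigma)$ has a countable state set $Q$, which we identify with a decidable subset of $\N$, an initial distribution $\sigma$ on $Q$, and rates $\lambda(q,r)\geq 0$ with $\lambda(q,q)=0$ and $\lambda_q=\sum_r\lambda(q,r)<\infty$. If $\lambda_q>0$, the chain stays in $q$ for an exponential time of rate $\lambda_q$ and then jumps to $r$ with probability $\lambda(q,r)/\lambda_q$. If $\lambda_q=0$, then $q$ is \emph{terminal}, and we record halting by repeating $(q,\infty)$ forever.

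A \emph{trajectory} is a sequence $\btau=((q_i,t_i)\mid i\in\N)$ of elements of $Q\times(0,\infty]$, with $t_i=\infty$ whenever $q_i$ is terminal. We write $\Omega$ for the set of trajectories and $\mu=\mu_C$ for the law of the chain on $\Omega$. The \emph{bits of $t_i$} are the binary expansion, with infinitely many $1$s, of $1-e^{-\lambda_{q_i}t_i}$; if $t_i=\infty$, they are all $1$. Given the states, the bits at nonterminal states are independent fair coin tosses.

\subsection{Approximations}

An \emph{approximation} is a finite sequence $w=((r_0,u_0),\ldots,(r_{n-1},u_{n-1}))$ of states $r_i$ and binary strings $u_i$ of any lengths. We write $|w|=n$, and we write $w\pref\btau$ if, for each $i<n$, we have $r_i=q_i$ and $u_i$ is a prefix of the bits of $t_i$. Likewise, $v\pref w$ means that $|v|\leq|w|$ and that, in each position of $v$, the states agree and the string of $v$ is a prefix of that of $w$. The \emph{cylinder} of $w$ is $\Omega_w=\{\btau\mid w\pref\btau\}$, and $\mu(w)$ abbreviates $\mu(\Omega_w)$.

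Let $\Psi_n=(Q\times\{0,1\}^n)^n$ and $\Psi=\bigcup_n\Psi_n$. Under $\pref$, the set $\Psi$ is a tree whose root is the empty sequence $()$, and the cylinder of each node is the disjoint union of the cylinders of its children. Each trajectory $\btau$ has exactly one approximation $\btau[n]$ in $\Psi_n$. The measure $\mu$ is \emph{computable} if $w\mapsto\mu(w)$ is a computable real-valued function on $\Psi$.

\begin{observation}\label{obs:basic}
The following hold in every CTMC.
\begin{enumerate}
\item[(a)] For each $w$, only finitely many $v$ satisfy $v\pref w$.
\item[(b)] If $n$ is at least $|v|$ and at least the length of each string in $v$, then $v\pref\btau\iff v\pref\btau[n]$.
\item[(c)] For any state $q$, the node $z=((q,00),(q,00))\in\Psi$ has $\mu(z)=0$.
\item[(d)] If $\mu$ is computable, then $\mu(\Omega_v\cap\Omega_w)$ is computable from arbitrary approximations $v$ and $w$.
\end{enumerate}
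\end{observation}

\begin{proof}
Parts (a) and (b) are immediate. For (c), the chain never jumps from a nonterminal state to itself, and the bits at a terminal state are $1$s. For (d), part (b) exhibits $\Omega_v\cap\Omega_w$ and its complement as decidable unions of cylinders from one level $\Psi_n$. Their measures can thus be approximated from below, and they add up to $1$.
\end{proof}

\subsection{Martingales, null sets, and complexity}

A \emph{$C$-martingale} is a function $d:\Psi\to[0,\infty)$ satisfying
\begin{equation}\label{eq:fair}
d(w)\mu(w)=\sum_{w'\text{ a child of }w}d(w')\mu(w')
\end{equation}
for all $w\in\Psi$. It \emph{succeeds} on $\btau$, written $\btau\in S_C[d]$, if $\sup_n d(\btau[n])=\infty$. It is \emph{lower semicomputable} if $d(w)=\lim_s\hat d(w,s)$ for a computable, rational-valued $\hat d$ that is nondecreasing in $s$. A trajectory is \emph{random} if no lower semicomputable $C$-martingale succeeds on it.

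A set $X\subseteq\Omega$ has \emph{algorithmic probability $0$}, written $\mu_{C,\alg}(X)=0$, if some computable $g:\N\times\N\to\Psi$ satisfies
\begin{equation}\label{eq:cover}
X\subseteq\bigcup_\ell\Omega_{g(k,\ell)}\quad\text{and}\quad\sum_\ell\mu(g(k,\ell))\leq2^{-k}\qquad\text{for all }k\in\N.
\end{equation}

The \emph{self-information} of an approximation $w$ is $h(w)=\log_2(1/\mu(w))\in[0,\infty]$. Its \emph{Kolmogorov complexity} $K(w)$ is the length of its shortest program on a fixed optimal prefix-free machine. We use three facts about $K$ \cite{DH10,Nie09}. It can be computably approximated from above; it satisfies $\sum_w2^{-K(w)}\leq1$; and $K(M(\pi))\leq|\pi|+O(1)$ for each partial computable function $M$ with prefix-free domain.

These are the notions of \cite{HLLM}, with two small differences in presentation. We define $\mu$ directly as the law of the chain, because the product displayed in \cite[section 5.3]{HLLM} omits the factor for the last sojourn time. We also order approximations by prefixes instead of by inclusion of cylinders. This changes the sum in \eqref{eq:fair} only by terms whose cylinders are empty.

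\section{Characterizations of random trajectories}\label{sec:main}

\begin{theorem}[\normalfont Huang, Lutz, Lutz, and Migunov \cite{HLLM}]\label{thm:main}
If $C$ is a CTMC whose measure $\mu_C$ is computable, then the three conditions below are equivalent for every $X\subseteq\Omega$.
\begin{enumerate}
\item $X\subseteq S_C[d]$ for some lower semicomputable $C$-martingale $d$.
\item $\mu_{C,\alg}(X)=0$.
\item For all $\btau\in X$ and $k\in\N$, some approximation $w\pref\btau$ has $K(w)<h(w)-k$.
\end{enumerate}
In particular, taking $X=\{\btau\}$, a trajectory $\btau$ is random exactly when there is a $k\in\N$ such that $K(w)\geq h(w)-k$ for all approximations $w\pref\btau$.
\end{theorem}

\begin{proof}
(1 $\implies$ 2)\quad All nodes in this step are in $\Psi$. Scale $d$ by a positive rational so that $d(())\leq1$. Let $G_k$ be the set of minimal nodes $w$ with the property that
\[\hat d(v,|w|)>2^k\ \text{ for some }v\pref w.\]
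Membership in $G_k$ is decidable, uniformly in $k$. If $\btau\in X$, then $\hat d(\btau[m],s)>2^k$ for some $m$ and $s$, so $\btau[\max\{m,s\}]$ has the property. Hence the cylinders of $G_k$ cover $X$.

Let $H_k$ be the set of minimal nodes $v$ with $d(v)>2^k$. The cylinders of $G_k$ are disjoint, and each lies in a cylinder of $H_k$, so
\[\sum_{w\in G_k}\mu(w)\leq\sum_{v\in H_k}\mu(v)\leq2^{-k}\sum_{v\in H_k}d(v)\mu(v)\leq2^{-k}.\]
For the last inequality, begin with the single term $d(())\mu(())$, and in each round use \eqref{eq:fair} to expand every term whose node is not in $H_k$. The total never grows, and after $n$ rounds it includes the terms of all $v\in H_k$ with $|v|\leq n$.

List $\Psi$ computably without repetition. Let $g(k,\ell)$ be the $\ell$th node if that node is in $G_k$, and the null node $z$ of Observation~\ref{obs:basic}(c) otherwise. Then $g$ satisfies \eqref{eq:cover}.

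\medskip
(2 $\implies$ 3)\quad Let $g$ satisfy \eqref{eq:cover}. The numbers $\frac k2\,\mu(g(k,\ell))$ add up to at most $\sum_kk2^{-k-1}=1$. Following a computable listing of the pairs $(k,\ell)$, lay open intervals $J_{k,\ell}$ of these lengths end to end in $[0,1]$. For each pair, search for one string $\pi$ such that
\[[0.\pi,\ 0.\pi+2^{-|\pi|}]\subseteq J_{k,\ell}\quad\text{and}\quad2^{-|\pi|}>|J_{k,\ell}|/5.\]
These conditions are strict inequalities between computable reals, so the search is effective. It succeeds if $J_{k,\ell}\neq\emptyset$, because some power of $2$ lies in $(|J_{k,\ell}|/5,\,2|J_{k,\ell}|/5]$.

The intervals are disjoint, so the strings found are distinct and form a prefix-free set. The machine that maps each of them to its $g(k,\ell)$ shows that
\[K(g(k,\ell))\leq h(g(k,\ell))-\log_2k+O(1)\]
for all $k\geq1$ and $\ell\in\N$. (If $J_{k,\ell}=\emptyset$, the right-hand side is infinite.) Each $\btau\in X$ has an approximation $g(k,\ell)$ for every $k$, so condition 3 holds.

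\medskip
(3 $\implies$ 1)\quad Let $B$ be the set of all \emph{compressible} approximations, meaning those $v$ with $K(v)<h(v)$. This set is computably enumerable, and $\sum_{v\in B}\mu(v)\leq\sum_v2^{-K(v)}\leq1$. For $w\in\Psi$, let
\[d(w)=\sum_{v\in B}\mu(v\mid w),\qquad\text{where}\quad
\mu(v\mid w)=\begin{cases}1&\text{if }v\pref w\\ \mu(\Omega_v\cap\Omega_w)/\mu(w)&\text{otherwise,}\end{cases}\]
and $0/0=0$. Then
\[d(w)\mu(w)=\sum_{v\in B}\mu(\Omega_v\cap\Omega_w)\leq1.\]
Thus $d(w)$ is finite when $\mu(w)>0$. When $\mu(w)=0$, it counts the finitely many $v\in B$ with $v\pref w$. Equation \eqref{eq:fair} follows from the last display by countable additivity. If $v\not\pref w$ and $a\geq0$ is rational, then $\mu(v\mid w)>a$ is equivalent to the computably enumerable condition $\mu(\Omega_v\cap\Omega_w)>a\mu(w)$. So $d$ is a lower semicomputable $C$-martingale.

Each $\btau\in X$ has infinitely many approximations in $B$. Indeed, if $h$ is finite on all approximations of $\btau$, this holds because $h-K$ is unbounded on them. Otherwise $\mu(\btau[n])=0$, and hence $\btau[n]\in B$, for all large $n$. By Observation~\ref{obs:basic}(b), each of these infinitely many approximations contributes $1$ to $d(\btau[n])$ for all large $n$. Therefore $d(\btau[n])\to\infty$.
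\end{proof}

The related statements in \cite{HLLM} come with the proof. The second step produces approximations in $\Psi$, so condition 3 may be restricted to $\Psi$. The first step uses only ``$\geq$'' in \eqref{eq:fair}, so condition 1 may be stated with supermartingales. For an arbitrary CTMC, relativizing to an oracle that computes $\mu$ and the given $d$ or $g$ yields the analog of Ville's theorem \cite[Theorem 9]{HLLM}.

\section{The computability hypothesis}\label{sec:hyp}

The hypothesis of Theorem~\ref{thm:main} is that of \cite[Theorem 17]{HLLM}. The equivalence of conditions 1 and 2 is stated in \cite[Theorem 11]{HLLM} for computable $\lambda$ and $\sigma$. We read this in accordance with \cite[section 3]{HLLM}, where a computable system has computable jump probabilities and a decidable set of terminal states. Each $\mu(w)$ is then a finite product of uniformly computable factors, and Theorem~\ref{thm:main} applies. Some such reading is necessary, as the next observation shows.

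\begin{observation}
There exist a CTMC $C$, with $(q,r)\mapsto\lambda(q,r)$ and $q\mapsto\sigma(q)$ computable, and a set $X$ with $\mu_{C,\alg}(X)=0$, such that no lower semicomputable $C$-martingale succeeds on all of $X$.
\end{observation}

\begin{proof}
The states are the pairs $(e,x)\in\N\times\{0,1\}^*$ and the numbers $j\in\N$. Let $f_0,f_1,\ldots$ effectively list the lower semicomputable functions $\Psi\to[0,\infty]$, each infinitely often. Say that $w\in\Psi$ \emph{leads to} $(e,x)$ if its states are the pairs $(e,y)$ for the successive prefixes $y$ of $x$. Call $(e,x)$ \emph{dead} if each of the finitely many such $w$ has a node $v\pref w$ with $f_e(v)>4^e$, and \emph{alive} otherwise. The dead pairs are computably enumerable, and they remain dead when $x$ is extended.

Give the pair $(e,\text{empty string})$ initial probability $2^{-e-1}$. Put rate $1$ from $(e,x)$ to each of $(e,x0)$ and $(e,x1)$, and from $j$ to $j+1$. Put rate $2^{|x|+1}$ from $(e,x)$ to $j$ if $(e,x)$ is first found dead at stage $j$. All other rates are $0$. These data are computable, and no state is terminal.

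Let $E_n$ consist of the pairs $(e,x)$ with $|x|=n$ such that $(e,y)$ is dead for every lexicographically earlier $y$ of length $n$. These sets are uniformly computably enumerable, and $E_n$ contains at most one living pair for each $e$. The chain reaches $(e,x)\in E_n$ with probability at most $2^{-e-1-n}$. If $(e,x)$ is dead, the chain continues to $(e,x0)$ or $(e,x1)$ with probability at most $2^{-n}$. So the nodes leading to pairs $(e,xb)$, with $(e,x)\in E_n$ and $b\in\{0,1\}$, have total probability at most
\[\sum_e2^{-e-1-n}(1+2^n2^{-n})=2^{1-n}.\]
The set $X$ of trajectories that are covered by these nodes for every $n$ thus has $\mu_{C,\alg}(X)=0$.

Let $d$ be a lower semicomputable $C$-martingale. Add to it $\sum_{i,m}2^{-i-m}d_{i,m}$, where $d_{i,m}$ starts with capital $1$ and stakes everything on $0$ at each bit of $t_i$ after the $m$th. The sum is finite, since $d_{i,m}(w)\leq2^{|w|}$. A branch of $\Psi$ on which the enlarged $d$ is bounded has infinitely many $1$s in each sojourn time, so it comes from a trajectory.

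Choose $e$ with $f_e=d$ and $2^{e+1}d(())\leq4^e$. By \eqref{eq:fair}, the pair $(e,\text{empty string})$ is alive. From a living pair $(e,x)$ the chain can move only to $(e,x0)$ or $(e,x1)$, so \eqref{eq:fair} shows that one of these is alive too. Hence, if $x_n$ is the lexicographically first string of length $n$ with $(e,x_n)$ alive, then $x_{n+1}$ extends $x_n$ and $(e,x_n)\in E_n$. K\"onig's lemma gives a branch of $\Psi$ through the states $(e,x_n)$ on which $d\leq4^e$. This branch comes from a trajectory in $X\setminus S_C[d]$.
\end{proof}

\section{Reaction networks and the non-Zeno property}\label{sec:zeno}

A stochastic chemical reaction network is a CTMC whose states are the vectors of molecular counts of finitely many species. A trajectory with bounded counts therefore visits only finitely many states, and the following statement includes \cite[Theorem 19]{HLLM}. It needs no computability hypothesis. The bet is the one used in \cite{HLLM}; staking only half of the capital removes the need to choose when to start.

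\begin{theorem}[Non-Zeno property]
In any CTMC, a random trajectory $\btau=((q_i,t_i)\mid i\in\N)$ that visits only finitely many states satisfies $\sum_it_i=\infty$.
\end{theorem}

\begin{proof}
Suppose that $\sum_it_i<\infty$. Then the finite set $F$ of states of $\btau$ contains no terminal state. For $w=((r_i,u_i)\mid i<n)\in\Psi$, let $d(w)$ be the product, over all $i<n$ with $r_i\in F$, of $3/2$ if $u_i$ begins with $0$ and $1/2$ if it begins with $1$. The first bit at a nonterminal state is fair, so $d$ is a computable $C$-martingale. Since $F$ is finite and $t_i\to0$, we have $\lambda_{q_i}t_i\to0$, so the first bit of $t_i$ is $0$ for all large $i$. Thus $d(\btau[n])\to\infty$, and $\btau$ is not random.
\end{proof}

\end{document}
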